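\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{pf}{\par\noindent\underline{Proof}: }{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\sloppy

\begin{center}
{\large\bf Double scaling limits of random matrices and the $(2m,1)$ models at $m=\infty$: the merging of two cuts at a flat zero}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
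\end{center}

\noindent{\bf Abstract}: We study the Hermitian matrix model when two cuts merge at a point where the eigenvalue density vanishes to infinite order. We assume that the critical density is supported by one interval, has no other singular point, and is log-concave near the merging point on each side of it. We prove that, inside a suitable open window, the correlation kernel has a universal double scaling limit. The limit is built from the Szeg\H o kernel of a slit plane and is not a projection. At the critical temperature it is $\sinh\frac{u-v}{3}/(\sqrt3\,\pi\sinh(u-v))$ in a hyperbolic coordinate. At every value of the scaling parameter it is given by a determinantal formula attached to a Lax pair for Painlev\'e V. We also prove that it is the limit of the $(2m,1)$ kernels on the window as $m\to\infty$, and that the Hastings--McLeod solutions $q_m$ of the Painlev\'e II hierarchy converge on the real line to the potential of this Lax pair. In particular $q_m(0)\to 2/(3\sqrt3)$.

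\tableofcontents

\section{Introduction}

When two cuts of a Hermitian matrix model merge, the eigenvalue density vanishes at the meeting point, and the local statistics depend on the order of this zero. A double zero leads to the Painlev\'e II equation \cite{BI,BE}. The corresponding kernel was shown to be universal by Claeys and Kuijlaars \cite{CK} for analytic potentials, and by Shcherbina \cite{Sh} for a class of non-analytic ones. For a zero of order $2m$, Marchal and Cafasso \cite{MC} identified the topological expansion of the double scaling limit with the determinantal formulae \cite{BeE} of the $(2m,1)$ model, whose string equation is the member of order $2m$ of the Painlev\'e II hierarchy. The analogues $q_m$ of the Hastings--McLeod solution for these equations were studied in \cite{LMS,CCG}, where they define higher order Tracy--Widom distributions. The integer $m$ is arbitrary in \cite{MC}, and this suggests a question: \emph{what happens when $m$ is infinite?} One may read it in two ways. One may take a single, non-analytic, potential whose density behaves for instance like $e^{-1/\lambda^2}$. One may also let $m\to\infty$ in the $(2m,1)$ models, although the order of the string equation then grows without bound.

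We show that both readings have the same answer, and that this answer is simpler than any of the $(2m,1)$ models. In section \ref{S2} we compute the double scaling limit of the convergent matrix integral, for a one-cut critical density whose only singular point is a flat zero with log-concave sides. In section \ref{S3} we express the limit through a Lax pair for Painlev\'e V. In section \ref{S4} we obtain the same objects from the Painlev\'e II hierarchy. In both cases the kernels converge locally uniformly inside an open window, which we rescale to $(-1,1)$. Outside the window the rescaled density becomes infinite. Part of the norm of a weighted polynomial is lost there in fast oscillations, and for this reason the limit is not a projection.

We have not found flat zeros treated in the literature. The closest work we know on $m\to\infty$ is that of Kimura and Zahabi \cite[\S5.2]{KZ}, who take the limit formally in the expansions of the free energy, find a second order transition and compare it with bulk fluctuations. In two-dimensional Coulomb gases, Bergman and Szeg\H o type kernels are known to describe particles lying where the equilibrium measure has no mass \cite{BGNW,AJ}, and our result may be seen as a one-dimensional relative. The proofs use reproducing kernels and normal families in the spirit of Lubinsky \cite{Lu}, the discretization of logarithmic potentials familiar from Totik's work \cite{To}, and Toeplitz kernels as in \cite{MP}.

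\section{Double scaling limit in random matrices: a flat merging of two cuts}\label{S2}

\subsection{Flat critical densities}

We consider $N\times N$ Hermitian matrices with the weight $\exp(-\frac NT\,\mathrm{Tr}\,V(M))\,dM$, and we normalize the critical temperature to $T_c=1$. We set
\[ n=N/T,\qquad \kappa=N-n . \]
The eigenvalues form a determinantal process. Its kernel $K_N$ is that of the orthogonal projection of $L^2(\R)$ onto $\{p\,e^{-nV/2}:\deg p\le N-1\}$.

For a compactly supported real measure or density $\mu$ we write $\cL\mu(z)=\int\log|z-y|\,d\mu(y)$. As in \cite{MC}, the critical support is $[-b,b]$ and the cuts meet at $b\epsilon$, with $|\epsilon|<1$. Let $\omega(\lambda)=1/(\pi\sqrt{b^2-\lambda^2})$ be the arcsine density, and let $g=\cL\omega-\log(b/2)$ be the Green function of $\C\setminus[-b,b]$. Our assumptions are the following.
\begin{enumerate}
\item[(H1)] $\rho(\lambda)=h(\lambda)\sqrt{b^2-\lambda^2}$ is a probability density on $[-b,b]$, where $h\in C^1([-b,b])$ is positive except at $b\epsilon$.
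\item[(H2)] Near $b\epsilon$ the function $\log\rho$ is concave on each side of $b\epsilon$, and
\begin{equation}\label{flat}
\lim_{\lambda\to b\epsilon}\ (\lambda-b\epsilon)\,\rho'(\lambda)/\rho(\lambda)=+\infty .
\end{equation}
\item[(H3)] $V=2\cL\rho+2U+\text{const}$, where $U$ is continuous, vanishes on $[-b,b]$ and satisfies $U\ge c\min(g,g^3)$ for some $c>0$.
\end{enumerate}
Condition (H3) says that $\rho$ is the equilibrium density of $V$, with the usual regular behaviour outside the support. For the densities of \cite{MC} the limit (\ref{flat}) equals $2m$, so that (H2) is the case $m=\infty$. The two sides of the zero need not resemble each other.

\subsection{The scaling window}

Define $\alpha_N<b\epsilon<\gamma_N$ by
\[ N\int_{\alpha_N}^{b\epsilon}\rho=N\int_{b\epsilon}^{\gamma_N}\rho=1, \]
and let $c_N$ and $\delta_N$ be the centre and the half-length of $[\alpha_N,\gamma_N]$. The double scaling limit is
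\begin{equation}\label{scaling}
\boxed{\ \lambda=c_N+\delta_Nx,\qquad \frac{2N\delta_N\,(T-1)}{b\sqrt{1-\epsilon^2}}\longrightarrow s\in\R\ }
\end{equation}
For example, if $h$ is proportional to $e^{-1/(\lambda-b\epsilon)^2}$, then $\delta_N\sim(\log N)^{-1/2}$ and the scale of $T-1$ is $\sqrt{\log N}/N$.

We write $I=(-1,1)$ and $I'=\R\setminus[-1,1]$. In the variable $x$, the support becomes an interval $\Sigma_N=[x_-,x_+]$ and the zero becomes a point $x_0\in I$. We introduce two phases,
\[ \theta_N(x)=\pi n\int_{b\epsilon}^{c_N+\delta_Nx}\rho,\qquad \beta_N(x)=\pi\kappa\int_{c_N}^{c_N+\delta_Nx}\omega . \]
We also fix $\eta>0$ such that $[b\epsilon-\eta,b\epsilon+\eta]\subset(-b,b)$ and $\rho$ is monotone and log-concave on each half of this interval.

\begin{definition}
A sequence of real continuous functions $\theta_j$ on $\R$ is \emph{flat} if $\theta_j\to0$ locally uniformly on $I$ and if, on every compact interval of $I'$, the derivative $\theta_j'$ is eventually continuous and monotone and tends uniformly to $+\infty$.
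\end{definition}

\begin{lemma}\label{phase}
We have $\delta_N\to0$, while $\delta_N^{-1}$ and $\kappa$ are $O(N^a)$ for every $a>0$. The function $\beta_N$ tends to $sx/2$ locally uniformly, with all its derivatives. The sequence $\theta_N$ is flat, $\theta_N'\to0$ locally uniformly on $I$, and
\begin{equation}\label{logconc}
|\theta_N\theta_N''|\le(\theta_N')^2\qquad\text{for }0<|\lambda-b\epsilon|\le\eta .
\end{equation}
\end{lemma}

\begin{pf}
We argue on the right of $b\epsilon$, the left side being the same. Let $M(t)=\int_0^t\rho(b\epsilon+y)dy$. Since $M(t)>0$ for $t>0$, we have $\delta_N\to0$. By (\ref{flat}), for every $p$ the function $\rho(b\epsilon+t)/t^p$ increases for small $t$, and hence so does $M(t)/t^{p+1}$. In particular $M(t)=O(t^p)$ for every $p$. This gives the bound on $\delta_N^{-1}$, and then (\ref{scaling}) gives $T\to1$ and the claims on $\kappa$ and $\beta_N$.

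The same monotonicity shows that $M(ct)/M(t)\to\infty$ as $t\to0$, for every $c>1$. Put $t_N=\gamma_N-b\epsilon\le2\delta_N$. The point $x$ corresponds to $t=t_N+(x-1)\delta_N$. This is at least $t_N(1+x)/2$ if $x>1$, and at most $t_N(1+x)/2$ if $x_0\le x<1$. As $NM(t_N)=1$, we get $\theta_N(x)\to\infty$ in the first case and $\theta_N(x)\to0$ in the second. Since $\theta_N$ is increasing and convex to the right of $x_0$, the uniform statements on $\theta_N$ and $\theta_N'$ follow.

Finally, log-concavity gives $\rho(y)\le\rho(\lambda)e^{(y-\lambda)\rho'(\lambda)/\rho(\lambda)}$ for $b\epsilon<y<\lambda$. Integrating in $y$ yields $M\le\rho^2/\rho'$, which is (\ref{logconc}).
\end{pf}

\subsection{The limiting kernel}

Let $H_\pm\subset L^2(\R)$ be the Hardy spaces of the half-planes $\C_\pm$, let $\Pi_\pm$ be the orthogonal projections onto them, and let $\cC f(z)=\frac1{2\pi i}\int\frac{f(y)}{y-z}dy$. The boundary values of $\cC f$ are $\pm\Pi_\pm f$. We work on the slit plane $\Omega=\C_+\cup I\cup\C_-$.

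\begin{definition}
For real $s$, $\cH_s$ is the space of holomorphic functions $F$ on $\Omega$ such that $Fe^{\pm isz/2}\in H_\pm$, with the norm
\[ \|F\|_s^2=\int_I|F|^2+\|F\|_\partial^2,\qquad \|F\|_\partial^2=\int_{I'}\big(|F_+|^2+|F_-|^2\big). \]
Its reproducing kernel is denoted by $\K_s$.
\end{definition}

If $F\in\cH_0$, then $F=\cC(F_+-F_-)$, the jump is supported in $I'$, and
\[ \|F\|_\partial^2\le\|F\|_0^2\le\|F_+-F_-\|_{L^2}^2\le2\|F\|_\partial^2 . \]
Thus $\cC$ is an isomorphism from $L^2(I')$ onto $\cH_0$, for either norm. Next, the function $w_s(z)=\exp(\frac s2\sqrt{1-z^2})$ has modulus one on the slits, and $w_se^{\pm isz/2}$ is bounded above and below in modulus on $\C_\pm$. Hence $\cH_s=w_s\cH_0$ is a Hilbert space with continuous point evaluations, and $\K_s$ is well defined.

\begin{proposition}\label{explicit}
Put $x=\tanh u$ and $y=\tanh v$. As an operator on $L^2(I)$,
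\begin{equation}\label{KL}
\boxed{\ \K_s=L_s(1+L_s)^{-1},\qquad L_s(x,y)=w_s(x)\,\frac{\sinh\frac{u-v}2}{2\pi(x-y)}\,w_s(y)\ }
\end{equation}
At $s=0$ this reduces to
\begin{equation}\label{K0}
\boxed{\ \K_0(x,y)\sqrt{dx\,dy}=\frac{\sinh\frac{u-v}3}{\sqrt3\,\pi\,\sinh(u-v)}\sqrt{du\,dv}\ }
\end{equation}
\end{proposition}

\begin{pf}
The map $z\mapsto u=\operatorname{artanh}z$ sends $\Omega$ onto the strip $|\mathrm{Im}\,u|<\pi/2$. For $y\in I$, the function $L_0(z,y)$ is $O(|z\mp1|^{-1/4})$ at $\pm1$ and $O(1/z)$ at infinity, so it lies in $\cH_0$. On the $\pm$ side of the slits, the complex conjugate of $\sinh\frac{u-v}2$ is $\mp i\cosh\frac{u-v}2$. For $F\in\cH_0$, put $G=F\cosh\frac{u-v}2$. Cauchy's formula gives
\[ \langle F,L_0(\cdot,y)\rangle_\partial=\frac1{2\pi i}\int_{I'}\frac{G_+(x)-G_-(x)}{x-y}\,dx=F(y). \]
So $L_0$ is the Szeg\H o kernel of $\Omega$, and $L_s$ reproduces $(\cH_s,\|\cdot\|_\partial)$. Let $\iota$ be the restriction map from this space to $L^2(I)$. Then $L_s=\iota\iota^*$ and $\|F\|_s^2=\langle(1+\iota^*\iota)F,F\rangle_\partial$. Therefore $\K_s=\iota(1+\iota^*\iota)^{-1}\iota^*$, which is (\ref{KL}).

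On $L^2(du)$, the operator $L_0$ is the convolution with $1/(4\pi\cosh\frac u2)$. We use the classical integral
\[ \int_\R\frac{\sinh au}{\sinh u}\,e^{iku}du=\frac{\pi\sin\pi a}{\cosh\pi k+\cos\pi a}. \]
With $a=\frac12$ it shows that $L_0$ has the Fourier multiplier $1/(2\cosh\pi k)$. Hence $\K_0$ has the multiplier $1/(1+2\cosh\pi k)$, and the case $a=\frac13$ gives (\ref{K0}).
\end{pf}

\underline{Note}: We have $0\le\K_s$ and $\|\K_s\|<1$. So $\K_s$ defines a determinantal process $\mathbb P_s$ on $I$ \cite{So}, and it is not a projection. At $s=0$ the process is stationary in $u$, with density $1/(3\sqrt3\,\pi)$. As $\|\K_0\|=\frac13$, the variance of the number of points in a bounded $u$-interval is at least two thirds of its mean, in contrast with the logarithmic variance of the sine process. The operator $L_s$ has the form studied by Zamolodchikov \cite{Za} in connection with Painlev\'e III, with the potential $1/\cosh u$ in place of $\cosh u$.

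\subsection{A criterion for convergence}

\begin{lemma}\label{osc}
Let $\theta_j$ be flat, let $k>0$, and let $f\in L^2(\R)$ vanish on $I$. Then $fe^{\pm ik\theta_j}\to0$ weakly and $\Pi_\mp(fe^{\pm ik\theta_j})\to0$ in norm.
\end{lemma}

\begin{pf}
By density and conjugation, it suffices to treat the upper sign and $f=\one_\Delta$, where $\Delta\subset I'$ is a compact interval. Van der Corput's first derivative test gives
\[ \Big|\int_\Delta e^{i(k\theta_j(x)+\xi x)}dx\Big|\le\frac{C}{k\min_\Delta\theta_j'+\xi},\qquad \xi\ge0 . \]
The case $\xi=0$, for all $\Delta$, gives the weak convergence. The integral of the square over $\xi>0$ gives the second claim, by Plancherel's theorem.
\end{pf}

Given a flat sequence, we attach to each $F\in\cH_s$ the oscillating function
\[ \cW_jF=F\,\one_I+\big(F_+e^{-i\theta_j}+F_-e^{i\theta_j}\big)\one_{I'},\qquad \|\cW_jF\|_{L^2}\le\sqrt2\,\|F\|_s . \]

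\begin{proposition}\label{crit}
Let $\cE_j\subset L^2(\R)$ be closed spaces of continuous functions, with reproducing kernels $k_j$. Assume the following.
\begin{enumerate}
\item[(i)] Every bounded sequence $f_j\in\cE_j$, given along any subsequence of indices, has a further subsequence such that, for some $F\in\cH_s$, we have $f_j\to F$ locally uniformly on $I$ and $f_je^{\pm i\theta_j}\to F_\pm$ weakly in $L^2(\R)$.
\item[(ii)] $\dist(\cW_jF,\cE_j)\to0$ for all $F$ in a set whose span is dense in $\cH_s$.
\end{enumerate}
Then $k_j\to\K_s$ locally uniformly on $I\times I$.
\end{proposition}

\begin{pf}
The maps $\cW_j$ are uniformly bounded, so (ii) holds for every $F\in\cH_s$. By (i), evaluation at $y$ is bounded on $\cE_j$, uniformly for large $j$ and for $y$ in a compact subset of $I$. Let $y_j\to y\in I$. The functions $k_j(\cdot,y_j)$ are then bounded in $L^2$. Let $G$ be any of their limits in the sense of (i).

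Given $F\in\cH_s$, choose $f_j\in\cE_j$ with $\|f_j-\cW_jF\|\to0$. Then $f_j\to F$ in $L^2(I)$, and by (i) the convergence is locally uniform. Hence
\[ F(y)=\lim\langle f_j,k_j(\cdot,y_j)\rangle=\lim\langle\cW_jF,k_j(\cdot,y_j)\rangle=\int_IF\overline G+\int_{I'}\big(F_+\overline{G_+}+F_-\overline{G_-}\big). \]
So $G=\K_s(\cdot,y)$. Since the sequence $y_j$ and the limit $G$ were arbitrary, the proposition follows.
\end{pf}

\subsection{The rescaled kernel of the matrix model}

\begin{theorem}\label{TA}
Assume (H1)--(H3). In the double scaling limit (\ref{scaling}),
\[ \delta_N\,K_N(c_N+\delta_Nx,\,c_N+\delta_Ny)\longrightarrow\K_s(x,y) \]
locally uniformly for $x,y\in(-1,1)$.
\end{theorem}

\begin{pf}
Let $\mu_N$ be the image of $(n\rho+\kappa\omega)d\lambda$ in the variable $x$. It is a signed measure of mass $N$ on $\Sigma_N$, and $\pi\,d\mu_N=d(\theta_N+\beta_N)$. By (H3), the rescaled kernel is the reproducing kernel of
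\begin{equation}\label{EN}
\cE_N=\big\{p(x)\,e^{-\cL\mu_N(x)}\,e^{\kappa g(\lambda)-nU(\lambda)}:\ \deg p\le N-1\big\}\subset L^2(\R,dx).
\end{equation}
The last factor equals $1$ on $\Sigma_N$. It is uniformly bounded on $\R$, by (H3) and because $|\kappa|^3/n\to0$. Condition (ii) of Proposition \ref{crit} requires a construction of polynomials, which is given in Appendix \ref{AppA}. We check (i) here.

Let $f_N\in\cE_N$ be bounded, let $p_N$ be its polynomial, and put
\[ G_N(z)=p_N(z)\exp\Big(-\int\log(z-y)\,d\mu_N(y)\Big). \]
This function is holomorphic and bounded off $\Sigma_N$, and it is $O(1/z)$ at infinity. Its boundary values on $\Sigma_N$ are $f_Ne^{\pm i(\theta_N+\beta_N+\varphi_N)}$, for some real constant $\varphi_N$. It is the Cauchy transform of its jump, so its norms in $H_\pm$ are at most $2\|f_N\|$. Along a subsequence, $e^{\mp i\varphi_N}G_N$ therefore converges weakly in $H_\pm$ to some $G^\pm$.

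Define $F=G^\pm e^{\mp isz/2}$ on $\C_\pm$. The intervals $\Sigma_N$ exhaust $\R$ and $\beta_N\to sx/2$, so $f_Ne^{\pm i\theta_N}\to F_\pm$ weakly. Since $\theta_N\to0$ on $I$, we have $F_+=F_-$ there. By Morera's theorem, $F\in\cH_s$.

It remains to see that the convergence on $I$ is locally uniform. Fix $R<1$ and let $\mu_N^R$ be the restriction of $\mu_N$ to $[-R,R]$. Its density tends uniformly to $s/2\pi$, so $\cL\mu_N^R$ converges locally uniformly on $\C$. The function $f_Ne^{\cL\mu_N^R}$ extends holomorphically from $(-R,R)$ to the disc $|z|<R$, and the extension has modulus $|G_N|e^{\cL\mu_N^R}$. These extensions are bounded in $L^2$ of the disc, so they form a normal family.
\end{pf}

\section{Correlation functions arising from a Lax pair for Painlev\'e V}\label{S3}

In \cite{MC} the limiting correlation functions are written in terms of the solution of a $2\times2$ Lax system. We now find such a description of $\K_s$, by the standard method for integrable operators \cite{IIKS}.

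\subsection{The matrix $\Psi(z,s)$}

Let
\[ a(x)=\frac{\sin x}{\pi x}=\frac1{2\pi}\int_Ie^{ix\xi}d\xi, \]
and let $A_s$ be the operator on $L^2(0,\infty)$ with kernel $a(x+y+s)$. We prove in Appendix \ref{AppB} that $\|A_s\|<1$ for all real $s$. We may thus define
\begin{equation}\label{defq}
Q=(1-A_s^2)^{-1}a(\cdot+s),\qquad P=A_sQ,\qquad q(s)=Q(0),\qquad r(s)=P(0).
\end{equation}
The functions $q$ and $r$ are real analytic on $\R$. Write $\hat f(z)=\int_0^\infty f(x)e^{izx}dx$. The relations $Q=a(\cdot+s)+A_sP$ and $P=A_sQ$ read
\[ Q(x)=\frac1{2\pi}\int_Ie^{i\xi(x+s)}\big(1+\hat P(\xi)\big)d\xi,\qquad P(x)=\frac1{2\pi}\int_Ie^{i\xi(x+s)}\hat Q(\xi)\,d\xi . \]
Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. Put $Y^{(2)}=(-\hat Q,1+\hat P)^{t}$ on $\C_+$ and $Y^{(1)}(z)=\sigma_1Y^{(2)}(-z)$ on $\C_-$. Transforming the two relations gives
\[ Y^{(1)}=\binom10+\cC\big[\one_Ie^{is\xi}Y^{(2)}_+\big],\qquad Y^{(2)}=\binom01-\cC\big[\one_Ie^{-is\xi}Y^{(1)}_-\big]. \]
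These formulae extend the matrix $Y=(Y^{(1)},Y^{(2)})$ to $\C\setminus[-1,1]$, and at infinity
\begin{equation}\label{Y1}
Y=1+Y_1/z+O(z^{-2}),\qquad Y_1=-ir\sigma_3+q\sigma_2 .
\end{equation}
We define $\Psi=(\psi_1,\psi_2)=Ye^{-isz\sigma_3/2}$. By the Plemelj formulae, on $I$,
\begin{equation}\label{jump}
\psi_{1+}=\psi_{2-}=\psi_{1-}+\psi_{2+},\qquad\text{that is,}\qquad \Psi_+=\Psi_-J,\quad J=\begin{pmatrix}0&-1\\1&1\end{pmatrix}.
\end{equation}
The matrix $J$ has order six. More precisely,
\[ J=e^{2\pi iB},\qquad B=\frac{i}{6\sqrt3}\begin{pmatrix}1&2\\-2&-1\end{pmatrix},\qquad B^2=\frac1{36}. \]

\begin{lemma}\label{fact}
We have $\Psi=E(z,s)\big(\frac{z-1}{z+1}\big)^B$, where $E$ is entire in $z$, is analytic in $s$, and has determinant one. Moreover $E(z,0)=1$.
\end{lemma}

\begin{pf}
By (\ref{jump}), $E$ has no jump on $I$. The entries of $Y-1$ lie in $H_\pm$, and $(\frac{z-1}{z+1})^{-B}$ is $O(|z\mp1|^{-1/6})$ at $\pm1$. So $E$ is locally of Hardy class $H^1$ on both sides of the real line, and it is entire by Morera's theorem. Cauchy's formula on a large circle gives the analyticity in $s$. Since $B$ is traceless, $\det E=\det Y$, which tends to $1$ at infinity. When $s=0$, the matrix $E$ itself tends to $1$. Liouville's theorem finishes the proof.
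\end{pf}

\subsection{The Lax pair and its string equation}

In this subsection a prime denotes $\partial_s$.

\begin{theorem}\label{TB}
The matrix $\Psi$ satisfies $\partial_s\Psi=\mathcal R\Psi$ and $\partial_z\Psi=\mathcal D\Psi$, where
\begin{equation}\label{Lax}
\mathcal R=-\frac{iz}2\sigma_3+q\sigma_1,\qquad \mathcal D=-\frac{is}2\sigma_3+\frac{zsq\,\sigma_1-(sq)'\sigma_2+i(sr)'\sigma_3}{z^2-1}.
\end{equation}
The pair $(q,r)$ is the unique real analytic solution of
\begin{equation}\label{string}
\boxed{\ (sq)''+sq+2q\,(sr)'=0,\quad r'=-q^2,\quad q(0)=\frac2{3\sqrt3},\quad r(0)=\frac1{3\sqrt3}\ }
\end{equation}
The function $\sigma(s)=s\,r(s)$ solves the Painlev\'e V equation in the form
\begin{equation}\label{PV}
\boxed{\ (s\sigma'')^2+4(s\sigma'-\sigma)\Big(s\sigma'-\sigma+(\sigma')^2+\frac19\Big)=0\ }
\end{equation}
\end{theorem}

\begin{pf}
Define $\mathcal R=\Psi'\Psi^{-1}$ and $\mathcal D=(\partial_z\Psi)\Psi^{-1}$. By Lemma \ref{fact}, $\mathcal R$ is entire. The only singularities of $\mathcal D$ are simple poles at $\pm1$, and its residue at $1$ is conjugate to $B$. Put $Z=Y\sigma_3Y^{-1}=\sigma_3+Z_1/z+Z_2/z^2+\cdots$. By (\ref{Y1}), $Z_1=2iq\sigma_1$. We have
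\[ \mathcal R=Y'Y^{-1}-\tfrac{iz}2Z,\qquad \mathcal D=(\partial_zY)Y^{-1}-\tfrac{is}2Z . \]
The polynomial part of the first expression gives $\mathcal R$. Its $1/z$ term must vanish, so $Z_2=-2iY_1'$. The second expression is then
\[ \mathcal D=-\tfrac{is}2\sigma_3+sq\sigma_1/z-(sY_1)'/z^2+O(z^{-3}), \]
which gives (\ref{Lax}). The $z^{-2}$ term of the identity $Z^2=1$ gives $r'=-q^2$. The square of the residue of $\mathcal D$ at $1$ is $1/36$, that is,
\begin{equation}\label{first}
(sq)^2+\big((sq)'\big)^2-\big((sr)'\big)^2=\tfrac19 .
\end{equation}

At $s=0$, Lemma \ref{fact} gives $Y_1=-2B$, and hence the values of $q(0)$ and $r(0)$. From $r'=-q^2$ we get $\sigma-s\sigma'=(sq)^2$ and $\sigma''=-2q(sq)'$. Substituting these in (\ref{first}) gives (\ref{PV}). Differentiating (\ref{first}) and dividing by $(sq)'$, which is not identically zero, gives the first equation of (\ref{string}). Finally, for $k\ge1$, the coefficients of $s^{k-1}$ in (\ref{string}) express the $k$-th Taylor coefficients of $q$ and $r$ through the earlier ones. This proves uniqueness.
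\end{pf}

\underline{Note}: For the function $\sigma-\frac1{18}$ of the variable $2is$, equation (\ref{PV}) is the $\sigma$-form of Painlev\'e V \cite{JM} with parameters $(\frac16,\frac16,-\frac16,-\frac16)$. Without the constant $\frac19$ it would be the equation of the sine kernel determinant \cite{JMMS}.

\subsection{The determinantal formula}

By (\ref{jump}), the vector $\Phi$ equal to $\psi_1$ on $\C_+$ and to $\psi_2$ on $\C_-$ is holomorphic on $\Omega$.

\begin{proposition}\label{det}
For $x,y\in I$,
\begin{equation}\label{CD}
\boxed{\ \K_s(x,y)=\frac{\det\big(\Phi(x),\Phi(y)\big)}{2\pi i\,(y-x)}\ }
\end{equation}
\end{proposition}

\begin{pf}
Fix $x\in\C_+$, and call $G(y)$ the right-hand side. On $\C_\pm$ the entries of $\Phi e^{\pm isz/2}$ are constants plus elements of $H_\pm$. So $G$ and $G^*(z)=\overline{G(\bar z)}$ lie in $\cH_s$. We have $\Phi=\psi_{2+}+\psi_{1-}$ on $I$, while $\Phi_-=\psi_{2+}$ and $\Phi_+=\psi_{1-}$ on $I'$. Hence, for $F\in\cH_s$,
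\[ \langle F,G^*\rangle_s=\int_IFG+\int_{I'}(F_+G_-+F_-G_+)=\int_\R\frac{\det\big(\Phi(x),\,F_+\psi_{2+}+F_-\psi_{1-}\big)}{2\pi i\,(y-x)}\,dy . \]
The function $F\psi_2$ on $\C_+$ and the function $F\psi_1$ on $\C_-$ are sums of functions of Hardy classes $H^2$ and $H^1$. By Cauchy's formula, the integral equals $F(x)\det\Psi(x)=F(x)$. Thus $G^*=\K_s(\cdot,x)$, and we let $x$ tend to a point of $I$.
\end{pf}

\subsection{The role of the temperature}

For a configuration $\{x_j\}\subset I$ we put $X=\sum_j\sqrt{1-x_j^2}$. We write $\E_s$ for the expectation under $\mathbb P_s$.

\begin{proposition}\label{sum}
For real $s$ we have $d\mathbb P_s=e^{sX}d\mathbb P_0/\E_0e^{sX}$, and
\begin{equation}\label{laplace}
\E_0\,e^{sX}=\exp\Big(\frac{s^2}8+\int_0^sr(t)\,dt\Big).
\end{equation}
In particular $q(s)^2=\frac14-\mathrm{Var}_s(X)$.
\end{proposition}

\begin{pf}
Let $w=w_s^2$, and let $\chi$ be bounded and equal to $1$ outside a compact subset of $I$. In the variable $u$, the operator $(w\chi-1)\K_0$ is the product of an exponentially decaying function and an exponentially decaying Fourier multiplier. It is therefore of trace class \cite[Ch.~4]{Si}, and
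\[ \E_0\prod_j(w\chi)(x_j)=\det\big(1+(w\chi-1)\K_0\big)=\det\big((1+w\chi L_0)(1+L_0)^{-1}\big). \]
Dividing by the same expression with $\chi=1$, we obtain
\[ \det\big((1+w\chi L_0)(1+wL_0)^{-1}\big)=\det\big(1+(\chi-1)\K_s\big). \]
This proves the first claim, and shows that $\partial_s\log\E_0e^{sX}=\E_sX$.

To compute $\E_sX$ we use the one-point function of \cite{BeE,MC}, namely $W_1=\det(\partial_z\psi_1,\psi_2)=(\Psi^{-1}\partial_z\Psi)_{11}$. By Lemma \ref{fact} it is $O(|z\mp1|^{-1})$ at $\pm1$. By (\ref{Y1}), $W_1=-\frac{is}2+ir/z^2+O(z^{-3})$ at infinity. On $I$, the relations (\ref{jump}) and $\det\Psi=1$ give
\[ W_{1+}=\det(\partial_x\Phi,\Phi-\psi_{1-}),\qquad W_{1-}=\det(\partial_x\Phi,\psi_{1-}), \]
so that $W_{1+}+W_{1-}=-2\pi i\,\K_s(x,x)$ by (\ref{CD}). Now integrate $W_1\sqrt{z^2-1}$ counterclockwise around $[-1,1]$. The expansion at infinity gives $-2\pi(r+s/4)$. Shrinking the contour gives $-2\pi\int_I\K_s(x,x)\sqrt{1-x^2}\,dx$. Hence $\E_sX=r+s/4$, which is (\ref{laplace}). The last claim follows from $r'=-q^2$.
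\end{pf}

\section{The $(2m,1)$ models and the Painlev\'e II hierarchy as $m\to\infty$}\label{S4}

\subsection{The $(2m,1)$ kernels}

We use the normalization of \cite{CCG}, with the spectral variable $z=2\zeta$. Put
\[ \theta_m(z)=\frac{z^{2m+1}}{4m+2},\qquad \vartheta_m=\theta_m+\frac{sz}2,\qquad a_m(x)=\frac1{2\pi}\int_\R e^{i(2\theta_m(\xi)+x\xi)}d\xi . \]
The sequence $\theta_m$ is flat, and $a_1$ is the Airy function. Let $A_{m,s}$ be the operator on $L^2(0,\infty)$ with kernel $a_m(x+y+s)$. The higher order Tracy--Widom distribution is $\tau_m(s)=\det(1-A_{m,s}^2)$. We recall two results of Cafasso, Claeys and Girotti \cite[Theorem 1.1 and \S2]{CCG}, valid for all real $s$.
\begin{enumerate}
\item $\tau_m(s)>0$, and $-(\log\tau_m)''(s)$ is the square of a real, pole-free solution of the member of order $2m$ of the Painlev\'e II hierarchy, evaluated at $(-1)^{m+1}s$.
\item Let $\Gamma\subset\C_+$ be a curve asymptotic to the directions $\pi-\frac\pi{4m+2}$ and $\frac\pi{4m+2}$, and orient $\Gamma$ and $\overline\Gamma$ from left to right. The associated solution $\Psi_m$ of the Flaschka--Newell Lax pair is holomorphic off these curves and has determinant one. The matrix $\Psi_me^{i\vartheta_m\sigma_3}$ is bounded and tends to $1$ at infinity, and
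\[ \Psi_{m+}=\Psi_{m-}\begin{pmatrix}1&0\\1&1\end{pmatrix}\text{ on }\Gamma,\qquad \Psi_{m+}=\Psi_{m-}\begin{pmatrix}1&-1\\0&1\end{pmatrix}\text{ on }\overline\Gamma . \]
\end{enumerate}
By \cite[\S4]{MC}, this Lax pair is equivalent to that of the $(2m,1)$ model. Observe that the product of the second jump matrix by the first is the matrix $J$ of (\ref{jump}).

Define $q_m$ and $r_m$ by (\ref{defq}), with $a_m$ in place of $a$. The identities $(\log\tau_m)'=r_m$ and $r_m'=-q_m^2$ of Tracy and Widom \cite{TW} use only the Hankel form of the operator, and hold for every $m$ (see \cite{LMS}). So $q_m$ is the Hastings--McLeod solution of item 1, with its sign fixed by (\ref{defq}).

Let $\psi_1,\psi_2$ now denote the columns of $\Psi_m$ between the two curves. They extend to entire functions. The $(2m,1)$ kernel $\K_{m,s}$ is defined by the right-hand side of (\ref{CD}), with $\Phi=\psi_1+\psi_2$. For $m=1$ it is the kernel of \cite{BI,CK}, written in the variable $z$.

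\begin{lemma}\label{toep}
$\K_{m,s}$ is the reproducing kernel of $\cE_m=\{f\in L^2(\R):fe^{\pm i\vartheta_m}\in H_\pm\}$.
\end{lemma}

\begin{pf}
The elements of $\cE_m$ are entire by Morera's theorem, and $\cE_m$ is stable under conjugation. The second column of $\Psi_m$ has no jump on $\Gamma$, and the first has none on $\overline\Gamma$. So $\psi_2e^{-i\vartheta_m}$ is bounded on $\C_+$ and $\psi_1e^{i\vartheta_m}$ is bounded on $\C_-$.

Above $\Gamma$, the vector $\Phi$ is the first column of $\Psi_m$. Between $\R$ and $\Gamma$, the function $e^{2i\vartheta_m}$ is bounded. Hence $\Phi e^{i\vartheta_m}$ is bounded on $\C_+$, and likewise $\Phi e^{-i\vartheta_m}$ is bounded on $\C_-$. It follows that $\K_{m,s}(x,\cdot)\in\cE_m$.

If $f\in\cE_m$, then $f\psi_2$ has entries in $H_+$ and $f\psi_1$ has entries in $H_-$. For $x\in\C_+$, Cauchy's formula gives
\[ \int_\R\K_{m,s}(x,y)f(y)\,dy=\det\big(\Phi(x),\psi_2(x)\big)f(x)=f(x). \]
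The identity extends to real $x$ by continuity.
\end{pf}

\subsection{The limit $m\to\infty$}

\begin{theorem}\label{TC}
Let $m\to\infty$. For each real $s$, $\K_{m,s}\to\K_s$ locally uniformly on $I\times I$. Moreover, locally uniformly for $s\in\R$,
\[ q_m(s)\to q(s),\qquad r_m(s)\to r(s),\qquad \frac{\tau_m(s)}{\tau_m(0)}\to e^{-s^2/8}\,\E_0\,e^{sX}. \]
In particular $q_m(0)\to2/(3\sqrt3)$.
\end{theorem}

\begin{pf}
Up to Fourier transforms, $A_{m,s}$ is the Hankel operator $\mathcal A_m=\Pi_-e^{2i\vartheta_m}\Pi_+$, and $A_s$ is $\Pi_-\one_Ie^{isx}\Pi_+$. By Lemma \ref{osc},
\begin{equation}\label{strong}
A_{m,s_m}\to A_s\quad\text{strongly, whenever }s_m\to s .
\end{equation}
Next we claim that, for every $s_0$,
\begin{equation}\label{am}
a_m\to a\quad\text{uniformly and in $L^2$ on }[s_0,\infty).
\end{equation}
Indeed, fix $R>1$. For large $m$, the part $|\xi|>R$ of the integral defining $a_m$ is at most $C/(R^{2m}+x)$, by van der Corput's test. On $|\xi|<R$, the $L^1$ norm and the squared $L^2$ norm of $e^{2i\theta_m}-\one_I$ both tend to $2(R-1)$, which is arbitrarily small.

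In Appendix \ref{AppB} we deduce from (\ref{strong}) and (\ref{am}) that $\|A_{m,s}\|\le c<1$ for all $s\ge s_0$ and all large $m$. So $(1-A_{m,s_m}^2)^{-1}$ converges strongly, and the functions $Q_m,P_m$ of (\ref{defq}) converge in $L^2$. Since
\[ q_m=a_m(s)+\langle a_m(\cdot+s),P_m\rangle,\qquad r_m=\langle a_m(\cdot+s),Q_m\rangle, \]
we obtain the first two limits. The third follows from $(\log\tau_m)'=r_m$ and (\ref{laplace}).

For the kernels we apply Proposition \ref{crit} to $\cE_m$. If $f_m\in\cE_m$ is bounded, then $f_me^{\pm i\vartheta_m}$ is bounded in $H_\pm$, and its weak limits define $F\in\cH_s$ as in the proof of Theorem \ref{TA}. The $\vartheta_m$ are uniformly bounded on the unit disc, so the $f_m$ form a normal family there. This is (i).

For (ii), note that $\cE_m$ is the kernel of the map $\mathcal Tf=(\Pi_-(e^{i\vartheta_m}f),\Pi_+(e^{-i\vartheta_m}f))$ from $L^2$ to $H_-\oplus H_+$, and that
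\[ \mathcal T\mathcal T^*=\begin{pmatrix}1&\mathcal A_m\\ \mathcal A_m^*&1\end{pmatrix}\ge1-c . \]
Therefore $\dist(f,\cE_m)\le(1-c)^{-1/2}\|\mathcal Tf\|$. For $F\in\cH_s$ we have
\[ e^{i\vartheta_m}\cW_mF=e^{isx/2}\big(F_++(e^{i\theta_m}-1)F\,\one_I+e^{2i\theta_m}F_-\one_{I'}\big). \]
The first term lies in $H_+$, the second tends to zero, and the projection $\Pi_-$ of the third tends to zero by Lemma \ref{osc}. The other component of $\mathcal T\cW_mF$ is treated in the same way.
\end{pf}

\section{Conclusion and outlook}

In section \ref{S2} we found the double scaling limit at a flat zero. In section \ref{S3} we attached a Lax pair to it, and in section \ref{S4} we recovered it from the $(2m,1)$ models. Together these results give the following statement.

\begin{theorem}
Under (H1)--(H3) and in the limit (\ref{scaling}), the rescaled eigenvalue correlation functions converge locally uniformly on the window $(-1,1)$ to $\det\big(\K_s(x_i,x_j)\big)$. The correlation functions of the $(2m,1)$ kernels converge there to the same limit as $m\to\infty$. The kernel $\K_s$ is given by the explicit formula (\ref{KL}), and also by the determinantal formula (\ref{CD}) for the Painlev\'e V Lax pair (\ref{Lax}).
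\end{theorem}

Our method gives no rate of convergence, and it does not describe the thin layers around $x=\pm1$, where the points of the limiting process accumulate. It would be interesting to find the statistics in those layers. It would also be interesting to know how far log-concavity can be relaxed, and to allow further cuts away from the merging point.

\appendix

\section{Appendix: Construction of the weighted polynomials}\label{AppA}

We prove condition (ii) of Proposition \ref{crit} for the spaces (\ref{EN}). Throughout, $N$ is large and the constants do not depend on $N$.

\subsection{A spanning family}

Call a smooth real function $\phi$ \emph{admissible} if it vanishes near $[-1,1]$ and the measure $\nu=\frac1\pi(\phi'-\frac s2)dx$ has compact support and total mass $-4$. On $\C_\pm$, let $F^\phi$ be the function $e^{\mp isz/2}\exp\int\log(z-y)d\nu(y)$, multiplied by the constant of modulus one for which
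\[ F^\phi_\pm=e^{\cL\nu\mp i\phi}\qquad\text{on }\R . \]
The two boundary values agree on $I$, and $|F^\phi e^{\pm isz/2}|\asymp(1+|z|)^{-4}$ on $\C_\pm$. So $F^\phi\in\cH_s$, and
\begin{equation}\label{target}
\cW_NF^\phi=e^{\cL\nu}\big(\one_I+2\cos(\theta_N+\phi)\,\one_{I'}\big).
\end{equation}

\begin{lemma}
The functions $F^\phi$ span a dense subspace of $\cH_s$.
\end{lemma}

\begin{pf}
Fix $\phi$, and let $\chi\in C_c^\infty(I')$ be real. For real $t$ the function $\phi+t\chi$ is admissible, and $F^{\phi+t\chi}=F^\phi e^{-2it\,\cC\chi}$. Differentiating at $t=0$ shows that the closed span contains $F^\phi\cC\chi$. Since $\cC$ maps $L^2(I')$ onto $\cH_0$, the closed span contains $F^\phi\cH_0$. Finally, for $F\in\cH_s$ and $t>0$, the function $F\,(1+t\sqrt{1-z^2})^{-4}$ lies in $F^\phi\cH_0$. It tends to $F$ as $t\to0$, by dominated convergence.
\end{pf}

From now on we fix an admissible $\phi$, and we approximate (\ref{target}).

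\subsection{Choice of the zeros}

Take $\zeta\in C_c^\infty(\R)$, equal to $1$ near $[-1,1]$ and supported where $\phi=0$. On $\Sigma_N$ put
\[ \phi_N=\phi+(1-\zeta)(\beta_N-sx/2),\qquad \Theta=\theta_N+\phi_N . \]
The functions $\phi_N$ vanish on a fixed neighbourhood of $[-1,1]$, and they tend to $\phi$ locally uniformly. We have $d\Theta=\pi\,d(\mu_N+\nu_N)$, where $\nu_N$ has mass $-4$, is supported in a fixed compact set, and has a density tending uniformly to that of $\nu$. Let
\[ D(x)=\min\big(|\Theta(x)|,\ |\Theta(x)-\Theta(x_-)|,\ |\Theta(x)-\Theta(x_+)|\big),\qquad t=b-|\lambda| . \]

\begin{lemma}\label{reg}
On the set $t\le n^{-3/4}$, the total variation of $\Theta$ tends to zero. On the rest of $\Sigma_N$, the function $\Theta$ is strictly increasing and $D\,|\Theta''|\le C\,(\Theta')^2$.
\end{lemma}

\begin{pf}
First let $|\lambda-b\epsilon|\le\eta$, so that $|x|\le C/\delta_N$. Here $\beta_N'=O(1)$ and $\beta_N''=O(\delta_N)$. Hence $\phi_N'=O(1)$ and $\phi_N''=O(1/|x|)$. On the support of $\phi_N$ we have $\theta_N'\to\infty$ uniformly, by monotonicity. Thus $\Theta'=\theta_N'(1+o(1))$, and integration from $x_0$ gives $\Theta=\theta_N(1+o(1))$. Monotonicity of $\theta_N'$ on each side of $x_0$ also gives $|\theta_N|\le2|x|\theta_N'$ for $|x|\ge1$. Therefore $|\theta_N\phi_N''|\le C(\theta_N')^2$, and (\ref{logconc}) completes this case.

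Now let $|\lambda-b\epsilon|\ge\eta$. The inequality is invariant under affine changes of variable, so we may use $\lambda$. Then $\Theta'=\pi(n\rho+\kappa\omega)$. For $t\ge n^{-3/4}$ we have $|\kappa|=o(nt)$, so that
\[ \Theta'\asymp nt^{1/2},\qquad |\Theta''|\le Cnt^{-1/2},\qquad D\le Cnt^{3/2}. \]
The variation on $t\le n^{-3/4}$ is $O(n^{-1/8}+|\kappa|n^{-3/8})$.
\end{pf}

Let $k_+$ be the largest integer with $\pi k_+\le\Theta(x_+)-\pi$, and let $k_-$ be the smallest integer with $\pi k_-\ge\Theta(x_-)+\pi$. For $k_-\le k<k_+$ we define the cells and their medians,
\[ \Delta_k=\Theta^{-1}\big([\pi k,\pi(k+1)]\big),\qquad \xi_k=\Theta^{-1}\big(\pi(k+\tfrac12)\big). \]
Two end intervals $\Delta^\pm$ of $\Sigma_N$ remain. Their masses $m_\pm$ for the measure $d\Theta/\pi$ lie in $[1,2)$. The total mass is $N-4$, so the polynomial
\[ p_N(x)=(x-x_-)^2(x-x_+)^2\prod_k(x-\xi_k) \]
has degree at most $N-2$. We can write
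\begin{equation}\label{split}
|p_N|\,e^{-\cL\mu_N}=\exp\Big(\cL\nu_N+e^++e^-+\sum_ke_k\Big),
\end{equation}
where
\begin{align*}
e_k(x)&=\frac1\pi\int_{\Delta_k}\log\frac{|x-\xi_k|}{|x-y|}\,d\Theta(y),\\
e^\pm(x)&=2\log|x-x_\pm|-\frac1\pi\int_{\Delta^\pm}\log|x-y|\,d\Theta(y).
\end{align*}

\subsection{Uniform bounds}

\begin{lemma}\label{ends}
The functions $e^\pm(x)-e^\pm(0)$ tend to zero locally uniformly, and they are at most $C+\log(1+|x|)$ on $\R$.
\end{lemma}

\begin{pf}
We use the variable $\lambda$, which changes $e^\pm$ only by a constant. Put $d=n^{-2/3}$. The interval $\Delta^+$ has length of order $d$, and $|\Theta'|\le C(d\cdot t)^{-1/2}$ on it. After rescaling by $d$, the density is bounded in $L^{3/2}$. Hence, uniformly in $\lambda$,
\[ \frac1\pi\int_{\Delta^+}\log|\lambda-y|\,d\Theta(y)=m_+\log(d+|\lambda-b|)+O(1). \]
As $0<2-m_+\le1$, we get $e^+\le C+\log(1+|\lambda|)$. Near $b\epsilon$, both $e^+$ and its $\lambda$-derivative are bounded. Since $\delta_N\to0$, both claims follow. The function $e^-$ is treated in the same way.
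\end{pf}

\begin{lemma}\label{bulk}
We have $\sum_ke_k\le C$ on $\R$, and $\sum_ke_k\ge-C$ on $[-\frac12,\frac12]$.
\end{lemma}

\begin{pf}
For any $d>0$,
\begin{equation}\label{elem}
\log\frac{|x-\xi_k|}{|x-y|}\le\log\Big(1+\frac{|y-\xi_k|}d\Big)+\log\Big(1+\frac d{|x-y|}\Big).
\end{equation}
So $e_k\le C$ on $\R$ as soon as the probability measure $d\Theta/\pi$ on $\Delta_k$ has density $O(1/d)$ and first absolute moment $O(d)$ about $\xi_k$. We treat $k\ge0$, the negative indices being symmetric.

For $\Delta_0=[x_0,y_1]$, both $y_1$ and $\xi_0$ tend to $1$, so $\Theta=\theta_N$ on $\Delta_0$. Take $d=\pi/\theta_N'(y_1)$. The density is at most $1/d$. By (\ref{logconc}), $\log\theta_N$ is concave, so the distribution function is at most $e^{-(y_1-y)/d}$. Hence $e_0\le C$. On $[-\frac12,\frac12]$ we have $e_0\ge-C$, because $\xi_0\to1$ and $\Delta_0\subset[-1,2]$.

For $1\le k<k_+$, put $d_k=|\Delta_k|$ and $D_k=\min(k,k_+-k)$. On $\Delta_k$ we have $D\ge\pi D_k$. By Lemma \ref{reg}, $\log\Theta'$ varies by $O(1/D_k)$ on $\Delta_k$. This has three consequences.
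\begin{itemize}
\item $e_k\le C$ on $\R$, by (\ref{elem}) with $d=d_k$.
\item Among these cells, $d_j\asymp d_k$ whenever $|j-k|\le\max(1,D_k/2)$.
\item The mean and the median of $d\Theta/\pi$ on $\Delta_k$ differ by $O(d_k/D_k)$.
\end{itemize}
By the last point and Taylor's formula, for $x\notin\Delta_k$,
\begin{equation}\label{taylor}
|e_k(x)|\le C\Big(\frac{d_k}{D_k\dist(x,\Delta_k)}+\frac{d_k^2}{\dist(x,\Delta_k)^2}\Big).
\end{equation}
Put $t_k=1+\dist(x,\Delta_k)/d_k$. The first point and (\ref{taylor}) give $e_k(x)\le C(D_k^{-2}+t_k^{-2})$ for all $x$. Let $\Delta_l$ be the cell nearest to $x$ among those with $1\le l<k_+$. The cells between $\Delta_k$ and $\Delta_l$ separate $\Delta_k$ from $x$. So the second point gives $t_k\ge c\min(1+|k-l|,D_k)$. Therefore
\[ \sum_{k\ge1}e_k(x)\le C\sum_{k\ge1}\big(D_k^{-2}+(1+|k-l|)^{-2}\big)\le C . \]
Finally let $|x|\le\frac12$. Then $\dist(x,\Delta_k)\ge cd_k$ for all $k\ge1$, because $\Delta_1$ shrinks to the point $1$ and $d_{k-1}\asymp d_k$ for $k\ge2$. By (\ref{taylor}), the same sum bounds $\sum_{k\ge1}|e_k(x)|$.
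\end{pf}

\subsection{Convergence}

Let $S$ be the $\pi$-periodic function equal to the identity on $(-\frac\pi2,\frac\pi2]$. Put $v_N=S(\Theta)$ on $\bigcup_k\Delta_k$, and $v_N=0$ elsewhere. Integration by parts gives $\sum_ke_k=\mathsf Hv_N$, where
\[ \mathsf Hv(x)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{v(y)}{y-x}\,dy=i(\Pi_+-\Pi_-)v(x). \]
Let $\ell_N=\frac1\pi\int v_N(y)\frac{y\,dy}{1+y^2}$. We claim that
\begin{equation}\label{meas}
\mathsf Hv_N-\ell_N-\one_{I'}\log|2\cos\Theta|\longrightarrow0\quad\text{in measure on compact sets.}
\end{equation}

Fix a large $R$ and let $\Lambda=\{1<|y|<R\}$. Since $|v_N|\le\pi/2$, the region $|y|>R$ contributes $O((1+|x|)/R)$ to $\mathsf Hv_N(x)-\ell_N$ when $|x|\le R/2$. On $I$ we have $v_N\to0$ in $L^2$. On $\Lambda$ we use the Fourier series
\[ S(\Theta)=\sum_{k\ge1}\frac{(-1)^{k-1}}k\sin2k\Theta,\qquad \log|2\cos\Theta|=\sum_{k\ge1}\frac{(-1)^{k-1}}k\cos2k\Theta . \]
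Since $\phi_N\to\phi$ uniformly on $\Lambda$, Lemma \ref{osc} shows that $\one_\Lambda e^{2ik\Theta}\to0$ weakly for every $k\ne0$, and that for $k\ge1$
\[ \mathsf H(\one_\Lambda\sin2k\Theta)-\one_\Lambda\cos2k\Theta\to0\quad\text{in }L^2(\R). \]
By Weyl's criterion, $\Theta$ modulo $\pi$ becomes equidistributed on $\Lambda$. Both series converge uniformly away from $\Theta\equiv\pi/2$, and the first has uniformly bounded partial sums. Truncate them, let $N\to\infty$, and then let the order of truncation grow. The first remainder tends to zero in $L^2(\Lambda)$, and the second tends to zero in measure. As $\mathsf H$ is bounded on $L^2$, we conclude that $\mathsf H(\one_\Lambda v_N)-\one_\Lambda\log|2\cos\Theta|\to0$ in measure. We also conclude that $\one_\Lambda v_N\to0$ weakly, so the contribution of $\Lambda$ to $\ell_N$ tends to zero. Letting $R\to\infty$ proves (\ref{meas}).

Comparing (\ref{meas}) with Lemma \ref{bulk} on $[-\frac12,\frac12]$ shows that $\ell_N$ is bounded. Now define
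\[ f_N=\pm\,e^{-\ell_N-e^+(0)-e^-(0)}\;p_N\,e^{-\cL\mu_N}\,e^{\kappa g-nU}\in\cE_N, \]
with the sign for which $f_N(x_0)>0$. On $\bigcup_k\Delta_k$, the function $f_N$ has the sign of $\cos\Theta$. By (\ref{target}), (\ref{split}), (\ref{meas}) and Lemma \ref{ends}, the difference $f_N-\cW_NF^\phi$ tends to zero in measure on compact sets. Moreover $e^{\cL\nu_N}\le C(1+|x|)^{-4}$, so Lemmas \ref{ends} and \ref{bulk} give $|f_N|\le C(1+|x|)^{-2}$ on $\R$. By dominated convergence, $\|f_N-\cW_NF^\phi\|_{L^2}\to0$. This is condition (ii).

\section{Appendix: The norm of the Hankel operators}\label{AppB}

We write $A_{\infty,s}=A_s$ and $a_\infty=a$. From section \ref{S4} we use only (\ref{strong}) and (\ref{am}), whose proofs do not depend on this appendix.

\begin{lemma}
For $1\le m\le\infty$ we have $\|A_{m,0}\|\le\frac12$. For each $s_0$ there is $c<1$ such that $\|A_{m,s}\|\le c$ for all $s\ge s_0$ and all large $m$, including $m=\infty$.
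\end{lemma}

\begin{pf}
Let $m$ be finite, and put $k=2m+1$ and $\alpha=\pi/(2k)$. For $x>0$ we rotate the contour and then integrate by parts:
\[ a_m(x)=\frac1\pi\,\mathrm{Re}\int_0^\infty e^{-t^k/k}\,e^{ixte^{i\alpha}}e^{i\alpha}dt=\int_0^\infty e^{-xt\sin\alpha}\,\frac{\sin(xt\cos\alpha)}{\pi x}\;t^{k-1}e^{-t^k/k}\,dt . \]
This representation appears in \cite{OD}. The measure $t^{k-1}e^{-t^k/k}dt$ has mass one. For each $t$, the function of $x$ which it multiplies is the inverse Fourier transform of the indicator of an interval convolved with a Poisson kernel. Hence, for $x>0$,
\[ a_m(x)=\frac1{2\pi}\int\psi(\xi)e^{ix\xi}d\xi,\qquad \psi\in L^1,\quad0\le\psi\le1 . \]
The same holds for $m=\infty$, with $\psi=\one_I$. It follows that
\[ \langle A_{m,0}f_1,f_2\rangle=\frac1{2\pi}\int\psi(\xi)\,\hat f_1(\xi)\,\overline{\hat f_2(-\xi)}\,d\xi . \]
The product of the last two factors is of Hardy class $H^1$, so its integral vanishes. We may therefore replace $\psi$ by $\psi-\frac12$, which gives $\|A_{m,0}\|\le\frac12$.

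For $s\ge s_0$, the operator $A_{m,s}$ is $A_{m,s_0}$ composed with an isometric shift. So it suffices to treat $s=s_0<0$. By translation, we regard $A_{m,s}$ as the self-adjoint operator with kernel $a_m(x+y)$ on $L^2(s/2,\infty)$. It is then the sum of $A_{m,0}$, extended by zero, and of a Hilbert--Schmidt operator $C_m$. By (\ref{am}),
\[ \|C_m-C_\infty\|_{HS}^2\le|s|\,\|a_m-a\|^2_{L^2(s,\infty)}\to0 . \]

Suppose that the claim fails. Then there are indices $m_j\to\infty$, possibly all infinite, and unit vectors $f_j$ with $\liminf|\langle A_{m_j,s}f_j,f_j\rangle|\ge1$. We may assume that $f_j=f+\tilde f_j$ with $\tilde f_j\to0$ weakly. The cross terms tend to zero by (\ref{strong}), and $C_{m_j}\tilde f_j\to0$ in norm. Therefore
\[ 1\le|\langle A_sf,f\rangle|+\tfrac12\big(1-\|f\|^2\big). \]
This is false if $f=0$. If $f\ne0$, its Fourier transform cannot vanish on $I'$, because $f$ is supported on a half-line. Then $|\langle A_sf,f\rangle|\le\frac1{2\pi}\int_I|\hat f|^2<\|f\|^2$, and the inequality is again false.
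\end{pf}

\end{document}
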